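\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathrm P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Efficiency Bounds for Short Grouped Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how precisely the slope can be estimated in a grouped panel data model with well-separated groups and factor-structured covariates, when the number of periods $T$ grows slowly with the number of units $N$. Units are i.i.d., covariates are strictly exogenous, and the noise is restricted only by tail bounds on its linear combinations. For sub-Gaussian noise with a known parameter $\sigma$, link two groups if the squared distance between their vectors of time effects is below $4\sigma^2\log N$. Apart from finitely many critical values of $\lim T/\log N$, we prove a local minimax variance bound that is determined by the connected components of this graph. The bound is a step function of $T/\log N$. It equals the oracle variance when there are no links and can be arbitrarily larger otherwise. For noise with $\nu>2$ moments, there is a single step, at $N\asymp T^{\nu-1}$. Under two rank conditions, a polynomial-time estimator attains the bound on every step.
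\end{abstract}

\maketitle

\section{Introduction}

We study the grouped panel data model of Bonhomme and Manresa \cite{BM15},
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+\alpha_{g_it}+v_{it},\qquad i=1,\dots,N,\ t=1,\dots,T.
\end{equation}
Only $y_{it}\in\R$ and $x_{it}\in\R^d$ are observed. Unit $i$ belongs to a latent group $g_i\in\{1,\dots,G\}$, group $\gamma$ has time effects $\alpha_\gamma=(\alpha_{\gamma1},\dots,\alpha_{\gamma T})'$, and the goal is to estimate $\beta$. Chetverikov and Manresa \cite{CM22} assume in addition that the covariates load on $M$ group-specific time effects, one of which is $\alpha_{g_it}$, with individual-specific coefficients. Collecting all time effects in a vector $\phi_t\in\R^J$, we write this structure as
\begin{equation}\label{covariates}
x_{it}=\omega_i'\phi_t+z_{it},\qquad \alpha_{\gamma t}=a_\gamma'\phi_t,
\end{equation}
where $\omega_i$ is a $J\times d$ matrix of loadings, possibly correlated with $g_i$, and $z_{it}$ is idiosyncratic.

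Equation \eqref{covariates} offers two sources of information about $\beta$. The spectral estimator of \cite{CM22} relies on the variation in $z_{it}$. Their post-spectral estimator also uses the variation of $\omega_i$ within groups. When the groups are well separated and $\log N=o(T)$, and under further regularity conditions, it is equivalent to the oracle estimator, which knows every $g_i$. We ask how much of the second source \emph{any} estimator can use in a shorter panel.

We answer this question for i.i.d.\ units, strictly exogenous covariates and well-separated groups. Suppose first that the noise vector of each unit is sub-Gaussian with a known parameter $\sigma$. Link groups $\gamma$ and $\gamma'$ if
\begin{equation}\label{link}
\|\alpha_\gamma-\alpha_{\gamma'}\|^2<4\sigma^2\log N,
\end{equation}
and call the connected components of this graph \emph{blocks}. We exclude the boundary case in which the two sides of \eqref{link} are asymptotically equal. The blocks determine an explicit matrix $\cI$, given in \eqref{info}, and we prove three results.

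First, no estimator has a smaller asymptotic variance than $\sigma^2\cI^{-1}$ in the local minimax sense (Theorem \ref{thm:lower}). Second, under two rank conditions within blocks, an estimator that runs in polynomial time attains this bound, however slowly $T\to\infty$ (Theorem \ref{thm:upper}). Thus the rate $\sqrt{NT}$ survives in short panels, but the best variance rises in steps as $T/\log N$ falls. The steps can occur only at the merge heights of the single-linkage tree of $\alpha_1,\dots,\alpha_G$. Third, whenever the bound differs from the oracle variance, an estimator that matches the oracle under i.i.d.\ normal noise cannot be uniformly $\sqrt{NT}$-consistent (Theorem \ref{thm:fragile}). We prove versions of all three results for noise with only $\nu>2$ moments. In that case there are no links if $N/T^{\nu-1}\to0$, and there is a single block if $N/T^{\nu-1}\to\infty$.

The lower bound comes from the few units whose residuals lie halfway between two linked groups. Changing their labels does not change the data, but it moves the mean of the noise in both groups. We show that such changes, routed along the links of a block, can absorb every shift in $\beta$ apart from one component, and that this component has information $\cI$. The estimator is built on the same fact. It classifies units only into blocks, and it removes the group effects inside a block by quasi-differencing.

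The closest earlier results give sufficient conditions for the oracle property. These are $N/T^{k}\to0$ for some $k>0$ in \cite{BM15} and in Mugnier \cite{M22}, and $\log N=o(T)$ in \cite{CM22}. It is known from \cite{BM15} that misclassification can bias the grouped fixed-effect estimator when $T$ is fixed. Dzemski and Okui \cite{DO21} show, for time-invariant group means and serially independent noise, that the parametric rate tolerates some misclassification, but they also need $\log N=o(T)$. In isotropic Gaussian mixtures with separation $\Delta$, the optimal misclassification exponent is $\Delta^2/(8\sigma^2)$ \cite{LZZ21}. The threshold in \eqref{link} is therefore half of the one for classifying all units correctly. We are not aware of an earlier efficiency bound for \eqref{model} in the range where the oracle is out of reach.

For interactive fixed effects, Zhu \cite{Z19} and Armstrong, Weidner and Zeleneev \cite{AWZ22} study the cost of weak factors, and Higgins \cite{H21} treats short panels. Our loss of efficiency occurs with strong factors. With one block, $\cI$ has the form of the bound of Chamberlain \cite{C92} for models with unrestricted individual loadings, and our instruments follow his optimal ones. We take quasi-differencing from \cite{HNR88,ALS13}. The idea of moving a mean by a small change in the tails goes back to Bahadur and Savage \cite{BS56}. Here the tails are bounded, and the changes are invisible because they cancel across groups.

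Section \ref{sec:est} defines the estimator. Section \ref{sec:theory} states the assumptions and theorems, and Section \ref{sec:ex} computes the bound in three examples. The theorems are proved in Section \ref{sec:proofs}, using lemmas from Appendix \ref{sec:lemmas}.

\section{Estimation}\label{sec:est}

Stack the periods of unit $i$ into $y_i,v_i\in\R^T$ and $x_i,z_i\in\R^{T\times d}$, and put $r_i(b)=y_i-x_ib$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The estimator takes as inputs $G$ and either $\sigma$ or $\nu$. It does not use $J$.

\subsection{Pilot Estimators}
Let $n=\lfloor(N\wedge T)^{1/4}\rfloor$, $\cS_1=\{1,\dots,n\}$ and $\cS_2=\{n+1,\dots,2n\}$. These are the pilot units. The remaining units form the main sample $\cS_3$. Let $\mathcal M$ project onto the orthogonal complement of the columns of $(y_j,x_j)$, $j\in\cS_1$. In the spirit of \cite{P06}, set
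\[
\tilde\beta=\Big(\sum_{i\in\cS_2}x_i'\mathcal Mx_i\Big)^{-1}\sum_{i\in\cS_2}x_i'\mathcal My_i .
\]
Split the pilot units into $G$ clusters by single linkage, using the dissimilarity
\[
D_{ij}=\max_{k\le 2n,\ k\ne i,j}\big|(r_i(\tilde\beta)-r_j(\tilde\beta))'r_k(\tilde\beta)\big|/T
\]
from \cite{ZLZ17,M22}. Let $\hat g_i$ be the cluster of pilot unit $i$, and let $\tilde\alpha_\gamma$ be the average of $r_i(\tilde\beta)$ over cluster $\gamma$.

\subsection{Blocks and Instruments}
For sub-Gaussian noise, form the blocks by applying \eqref{link} to $\tilde\alpha_1,\dots,\tilde\alpha_G$. For noise with $\nu$ moments, use one block if $N>T^{\nu-1}$ and $G$ singleton blocks otherwise. For $i\in\cS_3$, let $\hat\cC_i$ be the block that contains the minimizer of $\|r_i(\tilde\beta)-\tilde\alpha_\gamma\|$ over $\gamma$.

Fix a block $\cC$. We estimate the share of group $\gamma\in\cC$ in the block, given covariates $x$, by
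\[
\hat q_\gamma(x)=\frac{\sum_{j\in\cS_1}1\{\hat g_j=\gamma\}\exp(-\lambda\|x-x_j\|_F^2/T)}{\sum_{j\in\cS_1}1\{\hat g_j\in\cC\}\exp(-\lambda\|x-x_j\|_F^2/T)},\qquad\lambda=\sqrt{\log n},
\]
and write $\hat q_\cC=(\hat q_\gamma)_{\gamma\in\cC}$. Let the $T\times d$ matrices $\hat\Gamma_\gamma$ be the least squares coefficients of $x_i$ on $\hat q_\cC(x_i)$ among the units $i\in\cS_2$ with $\hat g_i\in\cC$. The instrument is
\[
H_\cC(x)=x-\sum_{\gamma\in\cC}\hat q_\gamma(x)\hat\Gamma_\gamma .
\]

\subsection{Block Estimator}
For $r\in\R^T$, let $\ell_\cC(r)\in\R^{\cC}$ minimize $\|r-\sum_{\gamma\in\cC}l_\gamma\tilde\alpha_\gamma\|$ subject to $\sum_{\gamma\in\cC}l_\gamma=1$. This is an affine function of $r$. With the sums over $i$ running over the units in $\cS_3$ with $\hat\cC_i=\cC$, define
\begin{align*}
\hat B_\cC(b)&=\Big(\sum_i r_i(b)\hat q_\cC(x_i)'\Big)\Big(\sum_i\ell_\cC(r_i(b))\hat q_\cC(x_i)'\Big)^{-1},\\
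\Psi(b)&=\frac1{NT}\sum_\cC\sum_iH_\cC(x_i)'\big\{r_i(b)-\hat B_\cC(b)\ell_\cC(r_i(b))\big\}.
\end{align*}
Start from $b_0=\tilde\beta$ and iterate $b_{j+1}=b_j-\{\nabla\Psi(\tilde\beta)\}^{-1}\Psi(b_j)$. The \emph{block estimator} $\hat\beta$ is the iterate with index $\lceil\log(NT)\rceil$. If any step is undefined, set $\hat\beta=0$.

\begin{remark}[Role of the Pilot]
The analysis uses the pilot only through the consistency statements of Lemma \ref{lem:pilot}, with no rates. We chose a very small pilot to keep the proof short, and we make no claim about its performance in finite samples.
\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

Throughout, $G$, $J$ and $d$ are fixed and $T=T_N\to\infty$. The matrix $\Phi=(\phi_1,\dots,\phi_T)'$ is non-stochastic and normalized by $\Phi'\Phi=TI_J$. Thus $x_i=\Phi\omega_i+z_i$ and $\alpha_\gamma=\Phi a_\gamma$. The tuples $(g_i,\omega_i,z_i,v_i)$ are i.i.d.\ across $i$.

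Efficiency bounds are local, so we fix a reference design. It consists of
\begin{itemize}
\item a compactly supported distribution $\mu$ of the loadings;
\item measurable group probabilities $p^0_\gamma(\omega)$ that sum to one, with $\int p^0_\gamma\,d\mu>0$;
\item distinct vectors $a_1^0,\dots,a_G^0\in\R^J$;
\item a positive definite $d\times d$ matrix $\Sigma$.
\end{itemize}
Distinctness of the $a^0_\gamma$ is the assumption of well-separated groups.

\begin{assumption}\label{as:x}
We have $\omega_i\sim\mu$. The matrix $z_i$ has mean zero and is independent of $(g_i,\omega_i)$. Its columns satisfy $\E\exp\{(u'z_{ik})^2/C_1^2\}\le2$ for all unit vectors $u\in\R^T$, and $\E\|z_i'z_i/T-\Sigma\|^2\le C_1^2/T$. The constant $C_1$ is large enough to allow i.i.d.\ $\mathcal N(0,\Sigma)$ rows.
\end{assumption}

\begin{assumption}\label{as:v}
Given $(g_i,\omega_i,z_i)$, the vector $v_i$ has mean zero and satisfies one of the following conditions, chosen once and for all.
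\begin{itemize}
\item[(S)] $\E\exp(u'v_i)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\R^T$.
\item[(M)] $\E(u'v_i)^2\le\sigma^2$ and $\E|u'v_i|^\nu\le C_2^\nu$ for all unit vectors $u\in\R^T$, where $\nu>2$ and $C_2^\nu>\E|\mathcal N(0,\sigma^2)|^\nu$.
\end{itemize}
\end{assumption}

Condition (S) is a conditional form of Assumption 3.1(i) in \cite{CM22} with an explicit constant. Both conditions allow heteroskedasticity and serial dependence.

For $\eta\ge0$, let $\cP_N(\eta)$ be the set of all processes \eqref{model}--\eqref{covariates} that satisfy Assumptions \ref{as:x} and \ref{as:v} and, for all $\gamma$ and $\omega$,
\[
\|a_\gamma-a^0_\gamma\|\le\eta,\qquad|\PP(g_i=\gamma\mid\omega_i=\omega)-p_\gamma^0(\omega)|\le\eta .
\]

\begin{assumption}\label{as:T}
In case (S), $T/\log N\to\tau\in[0,\infty]$, and $\tau\|a^0_\gamma-a^0_{\gamma'}\|^2\ne4\sigma^2$ for all $\gamma\ne\gamma'$. In case (M), $N/T^{\nu-1}$ tends to $0$ or to $\infty$.
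\end{assumption}

In case (S), two groups are \emph{linked} if $\tau\|a^0_\gamma-a^0_{\gamma'}\|^2<4\sigma^2$. In case (M), all pairs are linked if $N/T^{\nu-1}\to\infty$, and none are linked otherwise. The \emph{blocks} are the connected components.

\subsection{Lower Bound}
For a block $\cC$, let $L_\cC\subset\R^J$ be the span of the differences $a^0_\gamma-a^0_{\gamma'}$ with $\gamma,\gamma'\in\cC$. Let $\Pi_\cC$ be the orthogonal projection onto $L_\cC^\perp$. Put $p^0_\cC=\sum_{\gamma\in\cC}p^0_\gamma$ and $q_\gamma=p^0_\gamma/p^0_\cC$, with $q_\gamma=1/|\cC|$ where $p^0_\cC=0$, and write $q_\cC=(q_\gamma)_{\gamma\in\cC}$. Define
\[
e_\cC(\omega)=\omega-\sum_{\gamma\in\cC}q_\gamma(\omega)c_\gamma,
\]
where the $J\times d$ matrices $c_\gamma$ minimize $\int\|e_\cC\|_F^2\,p^0_\cC\,d\mu$. The normal equations are
\begin{equation}\label{normal}
\int e_\cC\,p^0_\gamma\,d\mu=0\qquad\text{for all }\gamma\in\cC .
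\end{equation}
The efficient regressor and the information matrix are
\begin{equation}\label{info}
h_i=z_i+\sum_\cC1\{g_i\in\cC\}\Phi\Pi_\cC e_\cC(\omega_i),\qquad
\cI=\Sigma+\sum_\cC\int e_\cC'\Pi_\cC e_\cC\,p^0_\cC\,d\mu .
\end{equation}

The oracle estimator $\hat\beta^{\orc}$ is least squares with a dummy for each true group and period. Its information $\cI^{\orc}$ is \eqref{info} evaluated with singleton blocks. In that case $\Pi_\cC=I_J$, and $e_\cC(\omega)$ is the deviation of $\omega$ from its group mean.

\begin{theorem}[Efficiency Bound]\label{thm:lower}
Under Assumption \ref{as:T}, for every sequence of estimators $\check\beta$, every $u\in\R^d\setminus\{0\}$ and all $\eta,t>0$,
\[
\liminf_{N\to\infty}\sup_{\PP\in\cP_N(\eta)}\PP\big(\sqrt{NT}\,|u'(\check\beta-\beta)|>t\big)\ge\PP\big(|\mathcal N(0,\sigma^2u'\cI^{-1}u)|>t\big).
\]
\end{theorem}

\begin{remark}[What a Block Costs]
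A block loses two kinds of variation in the loadings. One lies in the directions $L_\cC$ that separate its groups. The other is explained linearly by the group shares $q_\gamma(\omega)$. By \eqref{normal}, $\theta'(\cI-\Sigma)\theta$ is the squared $L^2$ norm, at the reference design, of the projection of $\omega\theta$ onto the functions $\sum_\cC1\{g\in\cC\}k_\cC(\omega)$ that satisfy $k_\cC(\omega)\perp L_\cC$ and have mean zero in every group. This space shrinks when blocks merge. Hence $\Sigma\preceq\cI\preceq\cI^{\orc}$, and in case (S) the matrix $\cI$ is a non-decreasing step function of $\tau$ with at most $G-1$ jumps.
\end{remark}

\begin{remark}[Scope of the Bound]
Every process \eqref{covariates} has the covariate structure of \cite{CM22} with $M=J+1$, and with $M=J$ if no $a_\gamma$ is zero. In case (S), with $\Phi$ chosen to have bounded entries, the processes used in the proof satisfy Assumptions 3.1--3.5 of \cite{CM22} given the groups and loadings, the condition on group sizes holding with probability approaching one. Their noise density is within a factor $1+o(1)$ of a spherical normal density. The noise need not be symmetric or independent over time, however, and the theorem says nothing about models that impose those properties.
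\end{remark}

\subsection{Block Estimator}
To attain the bound we use two rank conditions.

\begin{assumption}\label{as:rank}
In each block $\cC$, (i) the vectors $a^0_\gamma$, $\gamma\in\cC$, are affinely independent, and (ii) the functions $p^0_\gamma$, $\gamma\in\cC$, are linearly independent in $L^2(\mu)$.
\end{assumption}

Both conditions hold automatically for a singleton block. For a block of two groups, they require only that the loadings carry some information about which of the two a unit belongs to.

\begin{theorem}[Efficiency of the Block Estimator]\label{thm:upper}
Let Assumptions \ref{as:T} and \ref{as:rank} hold, and let $\eta_N\to0$. Along every sequence of processes in $\cP_N(\eta_N)$,
\begin{equation}\label{expansion}
\sqrt{NT}(\hat\beta-\beta)=\cI^{-1}\frac1{\sqrt{NT}}\sum_{i=1}^Nh_i'v_i+o_P(1),
\end{equation}
and, for every $u\in\R^d\setminus\{0\}$ and $t>0$,
\[
\limsup_{N\to\infty}\PP\big(\sqrt{NT}\,|u'(\hat\beta-\beta)|>t\big)\le\PP\big(|\mathcal N(0,\sigma^2u'\cI^{-1}u)|>t\big).
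\]
\end{theorem}

The sequence $\eta_N$ is arbitrary. Under Assumption \ref{as:rank}, the two theorems therefore give the exact minimax risk as $N\to\infty$ and then $\eta\downarrow0$, and $\hat\beta$ attains it without knowing the reference design. When there are no links, \eqref{expansion} is the expansion of the oracle. In our setting, the condition $\log N=o(T)$ for the oracle property can thus be relaxed to
\[
\tau\min_{\gamma\neq\gamma'}\|a^0_\gamma-a^0_{\gamma'}\|^2>4\sigma^2 .
\]
Section \ref{sec:ex} shows that the constant $4$ cannot be lowered. Note that \cite{CM22} also covers predetermined covariates and units that are not identically distributed, while Theorem \ref{thm:upper} does not.

\subsection{Estimators That Imitate the Oracle}
One might hope to keep the oracle variance when the noise is well behaved and to pay only a constant factor otherwise. This is impossible.

\begin{theorem}[Loss of the Parametric Rate]\label{thm:fragile}
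Let Assumption \ref{as:T} hold, let $\cI\ne\cI^{\orc}$, and fix $\eta>0$. Suppose that $\sqrt{NT}(\check\beta-\hat\beta^{\orc})\to_P0$ along every sequence in $\cP_N(\eta)$ in which $v_i$ is symmetric and independent of $(g_i,\omega_i,z_i)$. Then
\[
\sup_{\PP\in\cP_N(\eta)}\PP\big(\sqrt{NT}\,\|\check\beta-\beta\|>t\big)\to1\qquad\text{for every }t>0 .
\]
In case (S), the hypothesis is needed only for those sequences in which the $v_{it}$ are also i.i.d.\ normal.
\end{theorem}

\section{Examples}\label{sec:ex}

In all three examples, $d=1$ and Assumption \ref{as:rank} holds.

\subsection{One Time Effect}
Let $G=2$ and $J=1$. Let $a_1^0$ and $a_2^0$ be non-zero, and let $p_1^0$ be non-constant. For small $\eta$, every process in $\cP_N(\eta)$ has the form $x_{it}=\rho_i\alpha_{g_it}+z_{it}$, which is the model of \cite{CM22} with $M=1$. If the two groups are linked, then $\Pi_\cC=0$. Hence
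\[
\cI=\begin{cases}\Sigma+\E\operatorname{Var}(\omega_i\mid g_i)&\text{if the groups are not linked,}\\ \Sigma&\text{if they are linked.}\end{cases}
\]
At the threshold, the optimal variance jumps by the factor $1+\E\operatorname{Var}(\omega_i\mid g_i)/\Sigma$, which can be arbitrarily large. Below it, $z_{it}$ is the only usable source of information.

\subsection{Orthogonal Time Effects}
This reference design is modeled on the simulations in \cite{CM22}. Let $J=G$, let the groups be equally likely, and let the $a^0_\gamma$ be non-zero and orthogonal. Put $\omega_i=\rho_ia^0_{g_i}$, where $\rho_i$ is bounded, non-zero and independent of $g_i$. Then $e_\cC(\omega_i)=(\rho_i-\E\rho_i)a^0_{g_i}$ when $g_i\in\cC$. For $\gamma\in\cC$, the vector $\Pi_\cC a^0_\gamma$ is the point of the block's affine hull closest to the origin. This gives
\[
\cI=\Sigma+\frac{\operatorname{Var}(\rho_i)}G\sum_\cC\frac{|\cC|}{\sum_{\gamma\in\cC}\|a_\gamma^0\|^{-2}} .
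\]
For instance, take case (S) with $\sigma^2=\Sigma=\operatorname{Var}(\rho_i)=1$ and three groups with $\|a_\gamma^0\|^2=2,2,6$. The optimal variance is $3/13$ for $\tau>1$, it is $3/11$ for $1/2<\tau<1$, and it is $7/13$ for $\tau<1/2$. Here $\cP_N(\eta)$ lets a small fraction of units load on the time effect of another group, so the bound applies when $M=1$ is not imposed exactly.

\subsection{A Binary Loading}
Let $G=2$ and let $\omega_i$ take two values, as when some units are exposed to a common policy path and others are not. Suppose that $p^0_1$ differs between the two values. If the groups are linked, then $q_1$ and $q_2$ span all functions of $\omega$, so $e_\cC=0$ and $\cI=\Sigma$. The policy then contributes nothing to first order, even if its path is orthogonal to both $\alpha_1$ and $\alpha_2$.

\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:upper}, and \ref{thm:fragile}}\label{sec:proofs}

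\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build a family $\PP_\theta\in\cP_N(\eta)$ with slope $\theta$ whose observable law is close to that of a normal regression on $h_i$. All bounds are uniform in $\omega$ on the support of $\mu$ and in $\theta=\vartheta/\sqrt{NT}$ with $\vartheta$ in a bounded set.

\smallskip
{\bf Step 1.} We choose a baseline process. Fix $\eta'\in(0,\eta\wedge1)$ and let $p_\gamma=(1-\eta')p^0_\gamma+\eta'/G$. In this proof, $q_\gamma$, $c_\gamma$ and $e_\cC$ are computed from $p$ in place of $p^0$. Denote the resulting information matrices by $\cI(p)$ and $\cI^{\orc}(p)$. By \eqref{normal}, replacing the least squares coefficients for $p$ with those for $p^0$ can only increase $\cI(p)$ in the semidefinite order. Bounded convergence then gives
\begin{equation}\label{usc}
\cI(p)\preceq\cI+o(1)\quad\text{and}\quad\cI^{\orc}(p)\to\cI^{\orc}\qquad\text{as }\eta'\to0 .
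\end{equation}

Fix $s\in(0,\sigma)$ and $\varrho>0$. In case (S), take $s$ close enough to $\sigma$ and $\varrho$ small enough that $\tau(\|a^0_\gamma-a^0_{\gamma'}\|+4\varrho)^2<4s^2$ for every link. In case (M) with links, choose $\kappa_N$ such that $\kappa_N\sqrt{NT}\to\infty$ and $\kappa_NT^{\nu/2}\to0$. This is possible because $N/T^{\nu-1}\to\infty$. In all other cases put $\kappa_N=0$.

Fix any admissible $\Phi$, and let $z_i$ have i.i.d.\ $\mathcal N(0,\Sigma)$ rows. The baseline noise is
\[
v_i^*=s\xi_i+\iota_i\Phi\bar\xi_i,
\]
where $\xi_i\sim\mathcal N(0,I_T)$, $\bar\xi_i\sim\mathcal N(0,I_J)$ and $\iota_i\sim\text{Bernoulli}(\kappa_N)$ are independent. Let $\varphi_V$ be the $\mathcal N(0,VI_J)$ density and $M_\Phi=I_T-\Phi\Phi'/T$. Then $\Phi'v^*_i/T$ is independent of $M_\Phi v_i^*=sM_\Phi\xi_i$ and has density
\[
f=(1-\kappa_N)\varphi_{s^2/T}+\kappa_N\varphi_{1+s^2/T}.
\]
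For every link,
\begin{equation}\label{overlap}
\sqrt{NT}\,\inf\big\{f(w):\|w\|\le\|a^0_\gamma-a^0_{\gamma'}\|/2+2\varrho\big\}\to\infty .
\end{equation}
Indeed, in case (S) the infimum is eventually at least $\exp\{-T(\|a^0_\gamma-a^0_{\gamma'}\|+4\varrho)^2/(8s^2)\}\ge N^{-1/2}$. In case (M) it is at least a constant times $\kappa_N$.

\smallskip
{\bf Step 2.} We define $\PP_\theta$. Set $\beta=\theta$ and $a_\gamma=a^0_\gamma-c_\gamma\theta$. For $\gamma\in\cC$, put
\[
k_\gamma(\omega)=p_\gamma(\omega)\{\omega-c_\gamma-\Pi_\cC e_\cC(\omega)\}\theta .
\]
Then $\sum_{\gamma\in\cC}k_\gamma=p_\cC(I_J-\Pi_\cC)e_\cC\theta\in L_\cC$. Apply Lemma \ref{lem:transfer} in each block to obtain functions $\psi_\gamma(\cdot\mid\omega)$. They sum to zero, they vanish outside the $\varrho$-balls around the midpoints of the links at $\gamma$, and
\[
\sup_w|\psi_\gamma(w\mid\omega)|=O(\|\theta\|),\qquad\int(w-a^0_\gamma)\psi_\gamma(w\mid\omega)\,dw=k_\gamma(\omega).
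\]
Since $p_\gamma\ge\eta'/G$ and $a_\gamma-a_\gamma^0=O(\|\theta\|)$,
\begin{equation}\label{shift}
\Delta_\gamma(\omega):=\frac1{p_\gamma(\omega)}\int(w-a_\gamma)\psi_\gamma(w\mid\omega)\,dw=\{\omega-c_\gamma-\Pi_\cC e_\cC(\omega)\}\theta+O(\|\theta\|^2).
\end{equation}
Define
\[
f_\gamma(w\mid\omega)=p_\gamma(\omega)f(w-a_\gamma+\Delta_\gamma(\omega))+\psi_\gamma(w\mid\omega).
\]
By \eqref{overlap}, the second term is $o(1)$ times the first, uniformly in $w$. For large $N$, the $f_\gamma$ are therefore positive, and their integrals sum to one.

Draw $\omega_i\sim\mu$. Given $\omega_i$, draw $(g_i,w_i)$ with joint density $f_\gamma(w\mid\omega_i)$, independently of $(z_i,\xi_i)$, and set
\[
v_i=\Phi(w_i-a_{g_i})+sM_\Phi\xi_i .
\]
Together with \eqref{model} and \eqref{covariates}, this defines $\PP_\theta$.

\smallskip
{\bf Step 3.} We check that $\PP_\theta\in\cP_N(\eta)$ for large $N$. Assumption \ref{as:x} holds by construction. The group probabilities are $p_\gamma+O(\|\theta\|)$, and $a_\gamma\to a_\gamma^0$. Since $f$ has mean zero,
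\[
\int(w-a_\gamma)f_\gamma(w\mid\omega)\,dw=-p_\gamma\Delta_\gamma+p_\gamma\Delta_\gamma=0,
\]
so $\E[v_i\mid g_i,\omega_i,z_i]=0$ exactly.

It remains to bound the tails. Given $g_i=\gamma$ and $\omega_i$, the density of $w_i-a_\gamma$ is $(1+o(1))f(\cdot+\Delta_\gamma)$. For $\epsilon>0$, the inequality $\|w+\Delta\|^2\ge\|w\|^2/(1+\epsilon)-\|\Delta\|^2/\epsilon$ gives
\[
\varphi_V(w+\Delta)\le(1+\epsilon)^{J/2}e^{\|\Delta\|^2/(2\epsilon V)}\varphi_{(1+\epsilon)V}(w).
\]
Take $\epsilon=N^{-1/2}$, and note that $\|\Delta_\gamma\|^2/V=O(1/N)$ for $V\ge s^2/T$. It follows that, for some $\delta_N\to0$ and all functions $F\ge0$,
\[
\E[F(v_i)\mid g_i,\omega_i,z_i]\le(1+\delta_N)\E F(v_i^+),\qquad v_i^+=\sqrt{1+\epsilon}\,(I_T-M_\Phi)v_i^*+M_\Phi v_i^* .
\]
In case (S), take $F(v)=e^{u'v}-1-u'v$. By Bernoulli's inequality,
\[
\E[e^{u'v_i}\mid g_i,\omega_i,z_i]\le1+(1+\delta_N)\big(e^{(1+\epsilon)s^2\|u\|^2/2}-1\big)\le e^{(1+\delta_N)(1+\epsilon)s^2\|u\|^2/2}.
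\]
In case (M), take $F(v)=|u'v|^k$ with $\|u\|=1$ and $k\in\{2,\nu\}$. By Minkowski's inequality, the conditional $L^k$ norm of $u'v_i$ is at most $(1+o(1))(s+\kappa_N^{1/\nu}\sqrt T)=s+o(1)$ times that of a standard normal variable. As $s<\sigma$, Assumption \ref{as:v} holds for large $N$ in both cases.

\smallskip
{\bf Step 4.} We compute the law of the data. Under $\PP_\theta$ we have $y_i=x_i\theta+\Phi w_i+sM_\Phi\xi_i$, which does not involve $g_i$. Since the $\psi_\gamma$ cancel, the density of $w_i$ given $\omega_i$ is $\sum_\gamma p_\gamma f(\cdot-a_\gamma+\Delta_\gamma)$.

Let $g_i^*$ have conditional law $p(\omega_i)$, and define $h_i^*$ by \eqref{info} with $g_i^*$ in place of $g_i$. The data have the same law as if
\[
y_i=x_i\theta+\Phi\{a_{g_i^*}-\Delta_{g_i^*}(\omega_i)\}+v_i^*=\Phi a^0_{g_i^*}+h_i^*\theta+v_i^*+O(\sqrt T\|\theta\|^2),
\]
where the second equality is \eqref{shift} and the remainder is a function of $(g_i^*,\omega_i)$. Let $\PP^*_\theta$ denote the model without the remainder. Let $\mathcal D$ collect the variables $(g_i^*,\omega_i,z_i,\iota_i,\bar\xi_i)$ of all units. The law of $\mathcal D$ does not depend on $\theta$. Given $\mathcal D$, both models are normal with covariance $s^2I$, and their Kullback--Leibler divergence is $O(NT\|\theta\|^4)=o(1)$. Hence the laws of the data under $\PP_\theta$ and $\PP_\theta^*$ differ by $o(1)$ in total variation.

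\smallskip
{\bf Step 5.} We finish with a Bayesian argument. In the model $\PP^*_{\vartheta/\sqrt{NT}}$, give $\vartheta$ the prior $\mathcal N(0,V_0I_d)$. Given $\mathcal D$ and the data, the posterior is normal with covariance
\[
V_N=\Big(\frac1{s^2NT}\sum_ih_i^{*\prime}h^*_i+\frac{I_d}{V_0}\Big)^{-1}\to_PV_\infty=\Big(\frac{\cI(p)}{s^2}+\frac{I_d}{V_0}\Big)^{-1}.
\]
Among intervals of a given length, the centered one has the largest normal probability. So the Bayes probability that $|u'(\sqrt{NT}\check\beta-\vartheta)|>t$ is at least $\PP(|\mathcal N(0,u'V_\infty u)|>t)-o(1)$.

By Steps 3 and 4, for any fixed ball this Bayes probability is at most the supremum in the theorem, plus the prior mass outside the ball, plus $o(1)$. Let the ball grow, and then let $V_0\to\infty$, $s\uparrow\sigma$ and $\eta'\downarrow0$. The claim follows from \eqref{usc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
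Let $\cF$ be generated by the pilot units and by $(g_i,\omega_i,z_i)$, $i\le N$. Given $\cF$, the vectors $v_i$, $i\in\cS_3$, are independent with mean zero and covariance at most $\sigma^2I_T$. We work on the $\cF$-measurable events of Lemmas \ref{lem:pilot} and \ref{lem:miss}. Sums over $i$ run over $\cS_3$, and $m_i=1\{g_i\notin\hat\cC_i\}$.

In Steps 1 and 2 we fix a block $\cC$ and drop it from the notation. Write $\chi_i=1\{g_i\in\cC\}$ and $\hat\chi_i=1\{\hat\cC_i=\cC\}$, so that $|\hat\chi_i-\chi_i|\le m_i$. Write also $\hat q_i=\hat q_\cC(x_i)$ and $H_i=H_\cC(x_i)$, with columns $H_{ik}$. By Assumption \ref{as:x} and Lemma \ref{lem:pilot}, $\sum_i(\|x_i\|^2+\|H_i\|^2)=O_P(NT)$.

\smallskip
{\bf Step 1.} We show that quasi-differencing removes the group effects of the block exactly, despite the error in the pilot. Let $A$ and $\tilde A$ have columns $\alpha_\gamma$ and $\tilde\alpha_\gamma$, $\gamma\in\cC$, and write $\ell(r)=\ell(0)+Wr$. Then $\tilde AW$ is the orthogonal projection onto the span of the differences of the $\tilde\alpha_\gamma$, and $\ell(\tilde\alpha_\gamma)$ is the $\gamma$th coordinate vector. By Assumption \ref{as:rank}(i) and Lemma \ref{lem:pilot},
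\[
\|W\|=O_P(T^{-1/2}),\qquad\|\tilde AW-\Phi(I_J-\Pi)\Phi'/T\|=o_P(1).
\]
The matrix $\Lambda$ with columns $\ell(\alpha_\gamma)$, $\gamma\in\cC$, equals $I+W(A-\tilde A)=I+o_P(1)$. Put $B=A\Lambda^{-1}$ and $R=I_T-BW$. These matrices are $\cF$-measurable, and $\|B-\tilde A\|=o_P(\sqrt T)$. Thus $R$ is within $o_P(1)$ of $I_T-\Phi(I_J-\Pi)\Phi'/T$ in spectral norm. Since $\E\|\Phi'z_i\|^2=O(T)$, \eqref{pilot2} gives
\begin{equation}\label{instr}
\frac1{NT}\sum_i\chi_i\|R'H_i-h_i\|^2=o_P(1).
\end{equation}
Define
\begin{align*}
\ell_i(b)&=\ell(r_i(b))=\ell(\alpha_{g_i})+Wv_i-Wx_i(b-\beta),\\
\varepsilon_i(b)&=r_i(b)-B\ell_i(b)=\{\alpha_{g_i}-B\ell(\alpha_{g_i})\}+Rv_i-Rx_i(b-\beta).
\end{align*}
The term in braces is zero if $g_i\in\cC$. For the other groups it is $O_P(\sqrt T)$, because $\ell(\alpha_\gamma)=O_P(1)$ for all $\gamma$. Let $w_i\in\R^T$ be $\cF$-measurable with $\sum_i\|w_i\|^2=O_P(N)$. By \eqref{miss} and a conditional variance bound,
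\begin{equation}\label{linear}
\frac1{\sqrt N}\sum_i\hat\chi_iw_i'\varepsilon_i(\beta)=\frac1{\sqrt N}\sum_i\chi_iw_i'Rv_i+o_P(1)=O_P(1).
\end{equation}

\smallskip
{\bf Step 2.} We show that estimating $B$ has no first-order effect. Let
\begin{gather*}
S(b)=\frac1N\sum_i\hat\chi_i\ell_i(b)\hat q_i',\qquad U(b)=\frac1{N\sqrt T}\sum_i\hat\chi_i\varepsilon_i(b)\hat q_i',\\
K_k(b)=\frac1{N\sqrt T}\sum_i\hat\chi_iH_{ik}\ell_i(b)'.
\end{gather*}
Then $\hat B(b)=B+\sqrt T\,U(b)S(b)^{-1}$. The contribution of the block to the $k$th coordinate of $\Psi(b)$ is therefore
\begin{equation}\label{psi}
\frac1{NT}\sum_i\hat\chi_iH_{ik}'\varepsilon_i(b)-\tr\{K_k(b)'U(b)S(b)^{-1}\}.
\end{equation}
We bound the three matrices at $b=\beta$.

First, we have $\Lambda=I+o_P(1)$, $\E[\|Wv_i\|^2\mid\cF]=O_P(1/T)$ and $\pi_N\to0$, where $\pi_N$ is defined in Lemma \ref{lem:miss}. So \eqref{pilot2} and the law of large numbers give
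\[
S(\beta)\to_PQ=\int q_\cC q_\cC'\,p^0_\cC\,d\mu .
\]
The limit is positive definite by Assumption \ref{as:rank}(ii).

Second, $(N\sqrt T)^{-1}\sum_i\chi_iRv_i\hat q_i'$ has conditional mean squared norm $O_P(1/N)$. Also, $\E[m_i\|\varepsilon_i(\beta)\|\mid\cF]=O_P(\sqrt{T\pi_N})$ uniformly in $i$, by the Cauchy--Schwarz inequality. Hence $\|U(\beta)\|=o_P(1)$.

Third, let $K^*_k=(N\sqrt T)^{-1}\sum_i\chi_iH_{ik}\ell(\alpha_{g_i})'$, which is $\cF$-measurable. For $\gamma\in\cC$, the i.i.d.\ matrices $1\{g_i=\gamma\}\{z_i+\Phi e(\omega_i)\}/\sqrt T$ have bounded mean squared norm, and their mean is $O(\eta_N)$ by \eqref{normal}. With \eqref{pilot2}, this gives $\|K_k^*\|=o_P(1)$. Moreover,
\[
K_k(\beta)-K_k^*=\frac1{N\sqrt T}\sum_i\chi_iH_{ik}(Wv_i)'+\frac1{N\sqrt T}\sum_i(\hat\chi_i-\chi_i)H_{ik}\ell_i(\beta)' .
\]
The first term has conditional mean squared norm $O_P(1/(NT))$. The second is $o_P((NT)^{-1/2})$, because \eqref{miss} gives $\E[m_i\|\ell_i(\beta)\|\mid\cF]=o_P((NT)^{-1/2})$ uniformly in $i$.

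Now apply \eqref{linear} with $w_i$ equal to a coordinate of $\hat q_i$ times a normalized column of $K_k^*$. This shows that $K_k^{*\prime}U(\beta)=\|K_k^*\|\,O_P((NT)^{-1/2})$. Combining these bounds, the trace in \eqref{psi} is $o_P((NT)^{-1/2})$ at $b=\beta$.

For the first term of \eqref{psi}, use \eqref{linear} with $w_i=H_{ik}/\sqrt T$, and then \eqref{instr} with a conditional variance bound. Summing over blocks gives
\begin{equation}\label{score}
\sqrt{NT}\,\Psi(\beta)=\frac1{\sqrt{NT}}\sum_ih_i'v_i+o_P(1)=O_P(1).
\end{equation}

\smallskip
{\bf Step 3.} We show that, for every sequence $\epsilon_N\to0$,
\begin{equation}\label{jacobian}
\sup_{\|b-\beta\|\le\epsilon_N}\|\nabla\Psi(b)+\cI\|=o_P(1).
\end{equation}
The matrices $S$, $U$ and $K_k$ are affine in $b$, with slopes of norm $O_P(1)$. Uniformly on the ball, $U$ and $K_k$ are therefore $o_P(1)$ and $S^{-1}$ is $O_P(1)$. Each term in the derivative of the trace in \eqref{psi} contains an undifferentiated $U$ or $K_k$, so this derivative is $o_P(1)$.

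The first term of \eqref{psi}, stacked over $k$, has the constant Jacobian $-(NT)^{-1}\sum_i\hat\chi_iH_i'Rx_i$. By \eqref{instr} and $\pi_N\to0$, the sum of these Jacobians over blocks is $-(NT)^{-1}\sum_ih_i'x_i+o_P(1)$. Finally,
\[
\frac1{NT}\sum_ih_i'x_i\to_P\Sigma+\sum_\cC\int e_\cC'\Pi_\cC\,\omega\,p^0_\cC\,d\mu=\cI,
\]
where the equality follows from \eqref{normal}.

\smallskip
{\bf Step 4.} We analyze the iteration. Choose $\epsilon_N\to0$ such that $\epsilon_N\sqrt{NT}\to\infty$ and $\PP(\|\tilde\beta-\beta\|\le\epsilon_N)\to1$. Put $\zeta=-\{\nabla\Psi(\tilde\beta)\}^{-1}\Psi(\beta)$, which is $O_P((NT)^{-1/2})$. By \eqref{jacobian}, there is a random $\delta=o_P(1)$ such that
\[
\|b_{j+1}-\beta-\zeta\|\le\delta\|b_j-\beta\|\qquad\text{whenever }\|b_j-\beta\|\le\epsilon_N .
\]
With probability approaching one, $\delta\le e^{-1}$ and $\|\zeta\|\le\epsilon_N/2$. All iterates then stay in the ball, and $\|b_j-\beta\|\le2\|\zeta\|+e^{-j}\epsilon_N$. The next-to-last iterate is thus within $O_P((NT)^{-1/2})$ of $\beta$, and so $\hat\beta-\beta=\zeta+o_P((NT)^{-1/2})$. Now \eqref{expansion} follows from \eqref{score} and \eqref{jacobian}, since the $2n=o(N)$ pilot units contribute $o_P(1)$ to its right-hand side.

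The variables $u'\cI^{-1}h_i'v_i/\sqrt T$ are i.i.d.\ with mean zero and variance at most $\sigma^2u'\cI^{-1}u+o(1)$. By Assumption \ref{as:v} and \eqref{net}, they have a bounded moment of some order above two. Along any subsequence on which their variance converges, Lyapunov's theorem gives a centered normal limit, possibly degenerate. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fragile}]
We use the construction from the proof of Theorem \ref{thm:lower}. Since $\cI\preceq\cI^{\orc}$ and the two matrices differ, \eqref{usc} lets us choose $\eta'$ such that $\cI(p)\ne\cI^{\orc}(p)$. Let $\beta^*$ be the oracle estimator computed with the labels $g_i^*$. Under $\PP_0^*$, these labels and the data follow the process $\PP_0$, which is covered by the hypothesis. Hence $\sqrt{NT}(\check\beta-\beta^*)\to_P0$ under $\PP_0^*$.

Fix $\vartheta$ and let $\theta=\vartheta/\sqrt{NT}$. Given $\mathcal D$, the log-likelihood ratio of $\PP^*_\theta$ to $\PP^*_0$ is normal, and its variance converges in probability to $\vartheta'\cI(p)\vartheta/s^2$. The two sequences are therefore contiguous, and $\sqrt{NT}(\check\beta-\beta^*)\to_P0$ under $\PP_\theta^*$ too.

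Let $\check x_i$ be $x_i$ minus its sample mean among units with the same $g_i^*$. Then $(NT)^{-1}\sum_i\check x_i'\check x_i\to_P\cI^{\orc}(p)$. By \eqref{normal} for $p$, also $(NT)^{-1}\sum_i\check x_i'h_i^*\to_P\cI(p)$. Under $\PP^*_\theta$, it follows that
\[
\sqrt{NT}(\check\beta-\theta)=\{\cI^{\orc}(p)^{-1}\cI(p)-I_d\}\vartheta+\cI^{\orc}(p)^{-1}\frac1{\sqrt{NT}}\sum_i\check x_i'v_i^*+o_P(1).
\]
The second term is $O_P(1)$, and its law does not depend on $\vartheta$. The first can be made arbitrarily large by the choice of $\vartheta$. Steps 3 and 4 in the proof of Theorem \ref{thm:lower} transfer the conclusion to $\PP_\theta\in\cP_N(\eta)$.
\end{proof}

\appendix

\section{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:transfer}
Fix a block $\cC$ and $\varrho>0$. There is a linear map that sends each tuple $(k_\gamma)_{\gamma\in\cC}$ of vectors in $\R^J$ with $\sum_\gamma k_\gamma\in L_\cC$ to bounded measurable functions $\psi_\gamma\colon\R^J\to\R$ such that
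\begin{itemize}
\item[(a)] $\sum_{\gamma\in\cC}\psi_\gamma=0$;
\item[(b)] $\psi_\gamma$ vanishes outside the balls of radius $\varrho$ around the points $(a^0_\gamma+a^0_{\gamma'})/2$ with $\gamma'$ linked to $\gamma$;
\item[(c)] $\int(w-a^0_\gamma)\psi_\gamma(w)\,dw=k_\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
As $(\psi_\gamma)$ ranges over bounded functions satisfying (a) and (b), the integrals in (c) fill a linear subspace $\mathcal V$ of $(\R^J)^\cC$. Let $(\lambda_\gamma)$ be orthogonal to $\mathcal V$. For a link $\{\gamma,\gamma'\}$, let $\psi_\gamma=-\psi_{\gamma'}$ be an arbitrary bounded function on its ball, and let all other functions be zero. Orthogonality shows that the affine function
\[
w\mapsto\lambda_\gamma'(w-a^0_\gamma)-\lambda_{\gamma'}'(w-a^0_{\gamma'})
\]
vanishes on the ball. Hence $\lambda_\gamma=\lambda_{\gamma'}$, and this vector is orthogonal to $a^0_\gamma-a^0_{\gamma'}$. Since the block is connected, all $\lambda_\gamma$ equal one vector in $L_\cC^\perp$. Every tuple with sum in $L_\cC$ is thus orthogonal to $\mathcal V^\perp$ and so lies in $\mathcal V$. Choose functions for a basis of these tuples and extend linearly.
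\end{proof}

\begin{lemma}\label{lem:pilot}
In the setting of Theorem \ref{thm:upper}, with probability approaching one and after relabeling, $\hat g_i=g_i$ for all pilot units and the estimated blocks are the true blocks. Moreover,
\begin{equation}\label{pilot1}
\|\tilde\beta-\beta\|+T^{-1/2}\max_\gamma\big(\|\tilde\alpha_\gamma-\alpha_\gamma\|+\|\hat\Gamma_\gamma-\Phi c_\gamma\|\big)=o_P(1),
\end{equation}
and, for every block $\cC$,
\begin{equation}\label{pilot2}
\frac1N\sum_{i\in\cS_3:\,g_i\in\cC}\Big(\|\hat q_\cC(x_i)-q_\cC(\omega_i)\|^2+\frac1T\|H_\cC(x_i)-z_i-\Phi e_\cC(\omega_i)\|^2\Big)=o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} We start with $\tilde\beta$. Let $\bar v_\gamma$ be the average of $v_j$ over the units of group $\gamma$ in $\cS_1$. Then $\mathcal M(\alpha_\gamma+\bar v_\gamma)=0$, so $\|\mathcal M\alpha_\gamma\|\le\|\bar v_\gamma\|=O_P(\sqrt{T/n})$.

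The matrix $\mathcal M$ is independent of the units in $\cS_2$, and $I_T-\mathcal M$ has rank at most $n(d+1)$. For $i\in\cS_2$, the expected norms of $z_i'(I_T-\mathcal M)z_i$, $z_i'\mathcal M\Phi\omega_i$ and $x_i'\mathcal Mv_i$ are therefore $O(n)$, $O(\sqrt T)$ and $O(\sqrt T)$. Hence
\[
\frac1{nT}\sum_{i\in\cS_2}x_i'\mathcal Mx_i\succeq\Sigma+o_P(1),\qquad\frac1{nT}\sum_{i\in\cS_2}x_i'\mathcal M(\alpha_{g_i}+v_i)=o_P(1),
\]
and $\tilde\beta-\beta=o_P(1)$.

\smallskip
{\bf Step 2.} We turn to the clusters. For $i\ne k$, each of $\alpha_{g_i}'v_k/T$, $v_i'v_k/T$ and $x_i'v_k/T$ has second moment $O(1/T)$. Their maximum over pairs of pilot units is $O_P(n/\sqrt T)=o_P(1)$. Chebyshev's inequality also gives $\max_{i\le2n}\|x_i\|=O_P(\sqrt T)$. Thus
\[
\max_{i\ne k}\big|r_i(\tilde\beta)'r_k(\tilde\beta)/T-a_{g_i}'a_{g_k}\big|=o_P(1).
\]
It follows that $D_{ij}=o_P(1)$ uniformly over pairs in the same group. If $g_i\ne g_j$, take $k$ first in group $g_i$ and then in group $g_j$. This gives $D_{ij}\ge\|a_{g_i}-a_{g_j}\|^2/2-o_P(1)$, again uniformly. So single linkage recovers the groups with probability approaching one. Averaging within groups gives $\|\tilde\alpha_\gamma-\alpha_\gamma\|=o_P(\sqrt T)$. By Assumption \ref{as:T}, the estimated links are then correct with probability approaching one. From here on we may replace $\hat g_j$ by $g_j$.

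\smallskip
{\bf Step 3.} Next we treat the shares. Fix $i\notin\cS_1$. By Assumption \ref{as:x},
\[
\|x_i-x_j\|_F^2/T-\|\omega_i-\omega_j\|_F^2-2\tr\Sigma
\]
has second moment $O(1/T)$. Its maximum absolute value over $j\in\cS_1$ is therefore $O_P(\sqrt{n/T})=o_P(1/\lambda)$. The constant $2\tr\Sigma$ cancels in $\hat q_\gamma(x_i)$. Up to a factor $1+o_P(1)$, we may thus use the weights $k(\omega_j)=\exp(-\lambda\|\omega_i-\omega_j\|_F^2)$. These lie in $[e^{-C\lambda},1]$ for a constant $C$, and $e^{C\lambda}=o(\sqrt n)$. By Chebyshev's inequality and $\eta_N\to0$,
\[
\frac{n^{-1}\sum_{j\in\cS_1}1\{g_j=\gamma\}k(\omega_j)}{\int k\,d\mu}=\frac{\int p^0_\gamma k\,d\mu}{\int k\,d\mu}+o_P(1).
\]

Let $\mathcal B_r$ be the closed Frobenius ball of radius $r$ around $\omega_i$. Since $k=\int_0^\infty1_{\mathcal B_r}\,2\lambda re^{-\lambda r^2}dr$, the last ratio is a weighted mean over $r$ of the $\mu$-averages of $p_\gamma^0$ on $\mathcal B_r$. The radii $r>\epsilon$ have total weight at most $e^{-3\lambda\epsilon^2/4}/\mu(\mathcal B_{\epsilon/2})$, which tends to zero for $\omega_i$ in the support of $\mu$. By the Lebesgue--Besicovitch theorem \cite[Section 1.7]{EG92}, the averages converge to $p^0_\gamma(\omega_i)$ as $r\downarrow0$, for $\mu$-almost every $\omega_i$. The ratio therefore has the same limit. Since the shares are bounded and $\PP(g_i\in\cC,\ p^0_\cC(\omega_i)=0)\le G\eta_N$, we obtain
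\begin{equation}\label{shares}
\E\big[1\{g_i\in\cC\}\|\hat q_\cC(x_i)-q_\cC(\omega_i)\|^2\big]\to0 .
\end{equation}

\smallskip
{\bf Step 4.} Finally, consider the regression on $\cS_2$. By \eqref{shares}, the Cauchy--Schwarz inequality and a variance bound,
\begin{gather*}
\frac1n\sum_{i\in\cS_2:\,g_i\in\cC}\hat q_\cC(x_i)\hat q_\cC(x_i)'\to_P\int q_\cC q_\cC'\,p^0_\cC\,d\mu,\\
\Big\|\frac1n\sum_{i\in\cS_2:\,g_i\in\cC}\hat q_\gamma(x_i)x_i-\Phi\int q_\gamma\,\omega\,p^0_\cC\,d\mu\Big\|=o_P(\sqrt T).
\end{gather*}
The first limit is invertible by Assumption \ref{as:rank}(ii). Hence $\|\hat\Gamma_\gamma-\Phi c_\gamma\|=o_P(\sqrt T)$, which completes \eqref{pilot1}. Combining this with \eqref{shares} and Markov's inequality gives \eqref{pilot2}.
\end{proof}

\begin{lemma}\label{lem:miss}
In the setting of Theorem \ref{thm:upper}, with $\cF$ and $m_i$ as in its proof, there are constants $\pi_N\to0$ and $\delta_N\to0$ with the following property. On an $\cF$-measurable event of probability approaching one, for all $i\in\cS_3$ and all $\cF$-measurable $w\in\R^T$,
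\begin{equation}\label{miss}
\E[m_i\mid\cF]\le\pi_N,\qquad\E\big[m_i(\sqrt T\|w\|+|w'v_i|)\mid\cF\big]\le\delta_N\|w\|/\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
The unit sphere in $\R^T$ has a $1/2$-net with at most $5^T$ points. Assumption \ref{as:x} and the union bound therefore give
\begin{equation}\label{net}
\PP(\|z_{ik}\|>t\sqrt T)\le2\cdot5^T\exp\{-t^2T/(4C_1^2)\}.
\end{equation}
If there is one block, then $m_i=0$ on the event of Lemma \ref{lem:pilot}. Otherwise Assumption \ref{as:T} implies $\log N=O(T)$, and so $\max_{i\le N}\|x_i\|=O_P(\sqrt T)$ by \eqref{net}. By \eqref{pilot1}, $r_i(\tilde\beta)-\tilde\alpha_{g_i}$ then differs from $v_i$ by an $\cF$-measurable vector that is $o_P(\sqrt T)$ uniformly in $i$.

Choose $D>0$ strictly below the smallest distance $\|a^0_\gamma-a^0_{\gamma'}\|$ between groups in different blocks. In case (S), choose it so that $\tau D^2>4\sigma^2$. On an $\cF$-measurable event of probability approaching one, $m_i=1$ implies $u'v_i\ge D\sqrt T/2$, where $u$ is the unit vector along $\tilde\alpha_\gamma-\tilde\alpha_{g_i}$ for some $\gamma$ in another block. The first bound in \eqref{miss} therefore holds with
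\[
\pi_N=Ge^{-TD^2/(8\sigma^2)}\ \text{ in case (S)},\qquad\pi_N=G\Big(\frac{2C_2}{D\sqrt T}\Big)^\nu\ \text{ in case (M)}.
\]

In case (S), all moments of $u'v_i$ are bounded, and we choose $\nu>2$ so large that $(1-1/\nu)\tau D^2>4\sigma^2$. In both cases, H\"older's inequality bounds the second expectation in \eqref{miss} by a constant times $\|w\|(\sqrt T\pi_N+\pi_N^{1-1/\nu})$. It remains to multiply by $\sqrt N$. In case (S), $\sqrt N(\sqrt T\pi_N+\pi_N^{1-1/\nu})$ is exponentially small in $T$, because $\log N/T\to1/\tau$. In case (M), it is $O(\sqrt{N/T^{\nu-1}})=o(1)$.
\end{proof}

\end{document}
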